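# THE SIZE OF PROJECTION DEPTH REGIONS AND THE COST OF PROJECTION MEDIANS

Claude

*Autonomous unpublished manuscript*

The worst-case complexity of sample projection depth is studied in every fixed dimension $d\ge2$. For the pair (Med, MAD), odd sample size $n$ and data in general position, $O(n^d)$ directions determine the whole depth function. This order is sharp: at each level $\alpha<1/2$, a single depth region can have order $n^d$ facets.

For such data, the depth of a point and a deepest point can be computed in time $n^d$, up to factors polynomial in $\log n$ and the precision of the data. Under the strong exponential time hypothesis (SETH) the exponent $d$ is optimal, even when a relative error $1/n$ in depth is allowed. The projection median is then harder than the halfspace median by essentially a factor $n$.

Under the same hypothesis, the optimal exponent for approximation within any fixed factor is $d-1$ when $d\ge3$. If the MAD is replaced by the Rousseeuw–Croux scale $Q$, the optimal exponent for approximating the depth of a point doubles, to $2d-2$.

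*AMS subject classifications.* Primary 62H05, 68Q17; secondary 62F35, 52C45.

*Key words and phrases.* Projection depth, depth region, multivariate median, Stahel–Donoho outlyingness, fine-grained complexity.

## 1. Introduction

Zuo (2003) introduced a class of depth functions indexed by a univariate location–scale pair. He showed that the induced medians can surpass the Tukey halfspace median in both breakdown point and efficiency. They were slower to compute, and his concluding remarks anticipated faster algorithms. This paper determines how far the running time can be reduced.

A halfspace median of $n$ points in $\mathbb R^d$ can be found with an expected $O(n^{d-1}+n\log n)$ operations [Chan (2004), Chan, Har-Peled and Jones (2022)]. Exact algorithms for projection depth were given by Zuo and Lai (2011), Liu, Zuo and Wang (2013) and Liu and Zuo (2014). The second of these papers shows that $O(\binom nd^2)$ directions suffice. For approximate methods, see Dyckerhoff, Mozharovskyi and Nagy (2021).

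The closest lower bounds known to us are those of Erickson, Har-Peled and Mount (2006). They concern least median of squares regression and assume that testing for general position is hard. For recent fine-grained work on collinear points, see arXiv:2612.35694. Projection depth presents two further difficulties. The slab that defines the MAD must be centered at the median, and a hard instance must be detectable from the position of the deepest point alone.

Section 2 gives the exact order of the number of directions and facets, with no unproved hypothesis. Section 3 gives algorithms and, under SETH, matching lower bounds. It also extends the lower bounds to other location–scale pairs, including the efficient pair proposed by Zuo (2003). Section 4 contains concluding remarks. Proofs are in the Appendix.

## 2. The size of projection depth regions

### 2.1. Definitions

Throughout, $d\ge2$ is fixed and $X^n=\{X_1,\dots,X_n\}$ is a sample in $\mathbb R^d$. Unless stated otherwise, $n=2h-1$ is odd. For $n$ real numbers, Med is the $h$th smallest and MAD is the $h$th smallest distance to Med. The scale $Q$ is the $\binom h2$th smallest pairwise distance [Rousseeuw and Croux (1993), without the normalizing constant].

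For $\sigma=\mathrm{MAD}$ or $Q$, put
$$g_n(x,u)=\frac{|u'x-\mathrm{Med}(u'X^n)|}{\sigma(u'X^n)},\qquad O_n(x)=\sup_{u\ne0}g_n(x,u),\qquad PD_n(x)=\frac1{1+O_n(x)}.$$
The scale is the MAD unless $Q$ is named. Write $PD_n^\alpha=\{x:PD_n(x)\ge\alpha\}$ and $\alpha^*=\max_xPD_n(x)$. A *projection median* is a point of depth $\alpha^*$. We use the condition

(C) $\sigma(u'X^n)>0$ for all $u\neq0$.

It holds for both scales if $n>4d$ and the sample is *in general position*, that is, no hyperplane contains more than $d$ observations.

### 2.2. Directions and facets

**THEOREM 2.1.** *Under* (C) *there is a set $U$ of at most $3^d\binom nd$ directions such that $O_n(x)=\max_{u\in U}g_n(x,u)$ for all $x$. In particular, every depth region has $O(n^d)$ facets.*

**THEOREM 2.2.** *There is $c_d>0$ with the following property. For every $0<\alpha<1/2$ and every sufficiently large odd $n$, there is a nonempty open set of samples for which $PD_n^\alpha$ has at least $c_dn^d$ facets.*

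**REMARK 2.1.** (i) A direction accounts for at most two facets. Hence no rule for choosing directions can improve the order in Theorem 2.1, even for one region. (ii) Halfspace depth regions of data in general position have $O(n^{d-1})$ facets [Liu, Mosler and Mozharovskyi (2019)]. Our upper bound uses a count of the same kind. (iii) The extra factor $n$ arises because the projected median can oscillate order $n$ times as the direction turns. The center of the slab then acts as a free parameter, in addition to the $d-1$ parameters of the direction.

## 3. The cost of projection depth and projection medians

Inputs are rational, with numerators and denominators of at most $b$ bits. Let $A\ge1$.

- The *depth problem with factor $A$* asks, given $X^n$ and $x$, for a number between $PD_n(x)/A$ and $A\,PD_n(x)$.
- The *median problem with factor $A$* asks for a point of depth at least $\alpha^*/A$.

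We write $O^*(n^E)$ for $n^E(b+\log n)^{O(1)}$.

### 3.1. Algorithms

**THEOREM 3.1.** *Assume* (C).

(i) *For the MAD, both problems can be solved exactly in time $O^*(n^d)$.*

(ii) *For the MAD and any fixed $A>1$, both can be solved in time $O^*(n^{d-1})$, with probability at least $1-1/n$.*

(iii) *For $Q$ and any fixed $A>1$, both can be solved in time $O^*(n^{2d-2})$.*

### 3.2. Lower bounds

We use the randomized form of SETH [Impagliazzo and Paturi (2001)]. It asserts that for every $\varepsilon>0$ there is $q$ such that no algorithm with error probability at most $1/3$ decides satisfiability of $q$-CNF formulas in $V$ variables in time $O(2^{(1-\varepsilon)V})$.

**THEOREM 3.2.** *Assume SETH, and fix $\varepsilon>0$ and $c>0$. For each task below, no algorithm with error probability at most $1/3$ runs in time $O^*(n^{E-\varepsilon})$, even on samples in general position.*

(i) *Deciding whether $x\in PD_n^\alpha$, for any fixed rational $0<\alpha<1/2$. Here $E=d$.*

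(ii) *The depth problem, or the median problem, with factor $1+1/n$. Here $E=d$.*

(iii) *The depth problem, or the median problem, with factor $n^c$, when $d\ge3$. Here $E=d-1$.*

(iv) *The depth problem for the scale $Q$ with factor $n^c$. Here $E=2d-2$.*

**REMARK 3.1.** (i) Part (ii) persists if Med in the numerator of $g_n$ is replaced by any $\mu$ with $|\mu-\mathrm{Med}|\le n^{O(1)}\mathrm{MAD}$. This covers the weighted mean PWM used in Table 1 of Zuo (2003) to reach 91% efficiency. (ii) Part (iii) persists for such $\mu$ and any scale within a factor $n^{O(1)}$ of the MAD. Under SETH, none of these projection medians has a smaller exponent than Chan's algorithm when $d\ge3$. (iii) Parts (i)–(iii) also hold for even $n$ with the usual averaged medians, and for the modified scale $\mathrm{MAD}_k$ of Zuo (2003) with $k$ fixed.

**REMARK 3.2.** At elliptical models the limit law of the projection median does not depend on the scale [Zuo (2003), Remark 3.4]. The cost of the depth does. Under SETH and for $d\ge3$, a crude approximation with $Q$ is more expensive than exact computation with the MAD.

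## 4. Concluding remarks

For (Med, MAD), the gap between projection and halfspace depth is a factor $n$ in the largest size of a region. Under SETH there is also a gap of at least $n^{1-o(1)}$ in the worst-case cost of the median, so a better exact algorithm cannot close it. Accepting a fixed relative error in depth does close it.

These are worst-case results. The hard samples for the median are very asymmetric and have small maximal depth, and random samples may be much easier. We have not determined the size of regions at levels $\alpha\ge1/2$ or a lower bound for the median based on $Q$. Our upper bounds are proved only for odd $n$.

## APPENDIX: PROOFS AND AUXILIARY LEMMAS

The letter $c$ denotes constants that depend only on fixed parameters. The standard basis is $e_1,\dots,e_d$.

**LEMMA A.1.** *Let a $b$-bit sample satisfy* (C), *for either scale.*

(a) *For unit $u$, $2^{-cb}\le\sigma(u'X^n)\le2^{cb}$.*

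(b) *For $0<\xi<1$, there is a sample in general position, with $O(b+\log(n/\xi))$ bits, whose depth function is everywhere within a factor $1+\xi$ of $PD_n$. It can be computed in time $n$ times a polynomial in this number of bits.*

**PROOF.** By (C), there are $d$ linearly independent differences $X_i-X_j$ with $|u'(X_i-X_j)|\le2\sigma(u'X^n)$. Cramer's rule gives the lower bound in (a). The upper bound is clear.

For (b), replace $X_i$ by $X_i+\beta(i,i^2,\dots,i^d)$, as in Emiris and Canny (1995). The orientation determinant of any $d+1$ points is a polynomial in $\beta$ with coefficients of $O(b+\log n)$ bits. Its leading coefficient is a nonzero Vandermonde determinant, so it has no root in $(0,2^{-c(b+\log n)}]$. Moving every point by at most $r$ changes Med by at most $r$ and $\sigma$ by at most $2r$. By (a), $1+g_n$ changes by a factor $1+O(2^{cb}r)$. □

**LEMMA A.2.** *Let $N$ affine functions on $\mathbb R^D$ be divided into $O(1)$ groups. Suppose that a bounded set is defined by conditions of the form "at least $k_j$ functions of group $j$ are nonnegative." With $O(N^D\log N)$ arithmetic operations one can find a point of the set or report that it is empty.*

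**PROOF.** The set is compact. If it is nonempty, an extreme point of its convex hull belongs to it. This point is an intersection of $D$ independent zero hyperplanes, since otherwise it could be moved in two opposite directions without changing any sign. On each line cut out by $D-1$ hyperplanes, sort the crossings and scan them while updating the counts. □

**PROOF OF THEOREM 2.1.** Let $W$ be the set of affine functions $w$ on $\mathbb R^d$ whose values on the sample have median $0$ and MAD at most $1$. It is compact by (C), symmetric, and star-shaped about $0$. Moreover,
$$O_n(x)=\max_{w\in W}w(x).$$
Membership in $W$ means that each of $(-\infty,0]$, $[0,\infty)$ and $[-1,1]$ contains at least $h$ values $w(X_i)$.

As in Lemma A.2, each extreme point of $\operatorname{conv}W$ is a vertex of the arrangement of hyperplanes $w(X_i)=0,\pm1$ in $\mathbb R^{d+1}$. These hyperplanes cut out at most $3^d\binom nd$ lines, and a line contains at most two extreme points. The extreme points have MAD equal to $1$ and come in pairs $\pm w$. Each pair gives one direction. □

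**PROOF OF THEOREM 3.1.** *Part* (i). By the preceding proof, the epigraph of $O_n$ is a polyhedron defined by inequalities of $O(b)$ bits. A linear function can be minimized exactly over such a polyhedron in polynomial time, given a separation oracle [Grötschel, Lovász and Schrijver (1988), Theorem 6.4.9]. Minimizing the last coordinate, with $x$ fixed or free, solves the two problems.

It remains to separate a rational point $(x,t)$ from the epigraph. If $t<0$, use the inequality $t\ge0$. Otherwise, $O_n(x)-t$ has bit length linear in $b$ and the length of the query. We can therefore choose $\bar t>t$ of comparable length such that $O_n(x)>t$ if and only if $O_n(x)\ge\bar t$.

Since $W$ is star-shaped, the latter holds if and only if $W$ meets the $d$-dimensional flat $\{w:w(x)=\bar t\}$. Lemma A.2 decides this, and any $w$ it finds gives a separating inequality. To apply the lemma, note that $h$ values lie in $[-1,1]$ exactly when $n+h$ of the numbers $1\pm w(X_i)$ are nonnegative.

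*Parts* (ii) *and* (iii). Fix $\eta$ with $1/\eta$ an integer and $(1+\eta)^6\le A$. Let $a$ and $s$ range over the powers of $1+\eta$ in $[\eta2^{-cb},2^{cb}(1+\|x\|)]$. On each facet of the cube $\|u\|_\infty\le1$, use Lemma A.2 to search for $u$ satisfying $u'x-\mathrm{Med}(u'X^n)\ge a$ and a scale condition. For $Q$ the condition is $Q(u'X^n)\le s$, which involves $O(n^2)$ functions.

For the MAD, draw $c\log n$ observations at random as anchors, a device used by Erickson, Har-Peled and Mount (2006). Slabs cut out only $n^{O(1)}$ subsets of the sample. So with probability at least $1-1/n$, every slab containing $h$ observations contains an anchor. For each anchor $X_j$ and each $\theta\in\eta\mathbb Z\cap[-1,1]$, put $m=u'X_j+\theta s$. Require that the median be within $\eta s$ of $m$ and that $h$ projections be within $(1+\eta)s$ of $m$. These conditions involve $O(n)$ functions. They imply $\mathrm{MAD}\le(1+2\eta)s$, and they hold for some $(j,\theta)$ if $\mathrm{MAD}\le s$.

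Let $\bar u$ be the best direction found, or any direction if none is found. Then
$$1+g_n(x,\bar u)\le1+O_n(x)\le(1+\eta)^4\bigl(1+g_n(x,\bar u)\bigr).$$
This is trivial if $O_n(x)\le\eta$. Otherwise, round the numerator and denominator at an optimal direction to values $a$ and $s$. This solves the depth problem.

For the median, take $1+t=(1+\eta)^k$, $k=1,2,\dots$. Run $O(b)$ steps of the central-cut ellipsoid method on $\{O_n\le t\}$ [Grötschel, Lovász and Schrijver (1988), Section 3.2]. At a center $x$, cut with $\bar u$ if $g_n(x,\bar u)>t$, and otherwise output $x$. For the first $t$ with $1+t\ge(1+\eta)/\alpha^*$, the set contains a ball of radius $\eta2^{-cb}$ and lies in one of radius $2^{cb}$. The decrease in volume forces an output by then, and $k=O(b)$. The output has depth at least $\alpha^*/(1+\eta)^6$. □

### A list of affine functions

Identify an affine function $a'v+a_0$ on $\mathbb R^{d-1}$ with the point $(a,a_0)\in\mathbb R^d$. Its value at $v$ is the projection of that point on $u=(v,1)$. For a list $\mathcal G$ of such functions, $\mathcal G(v)$ denotes the list of values.

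Let $L_1,\dots,L_K$ be integer linear forms on $\mathbb R^d$, with coefficients at most $\Lambda$ in absolute value and last coefficient nonzero. Let $P\ge2K$ be an integer. Suppose that $N$ indices $(j,k)$ are *selected*, where $1\le j\le K$ and $k$ is an integer with $|k|\le d\Lambda P$. Fix $0\le\tau<1$ and set
$$\epsilon=\frac1{40d\Lambda P},\qquad\zeta_0=\frac{1-\tau}{320d^2\Lambda^3P}.$$
Let $y\in\mathbb R^d$ correspond to $(v,m)$ through the linear bijection
$$m=\epsilon y_d,\qquad v=(y_1+m/5,\,y_2,\dots,y_{d-1}).$$
The coefficient $\kappa_j$ of $m$ in $L_j(y)$ satisfies $1/(2\epsilon)\le|\kappa_j|\le2\Lambda/\epsilon$. Define affine functions $\ell_{jk}$ by
$$m-\ell_{jk}(v)=(L_j(y)-k)/\kappa_j.$$

Put $n_1=2P+1-3K$, and let $n_2\ge0$ be any integer. The list $\mathcal G$ consists of:

1. three copies of the *pair* $\ell_{jk}^\pm=\pm1+(1\mp\tau)\ell_{jk}$, for each selected $(j,k)$;
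2. the functions $5(v_1-i)$ for integers $-P\le i\le P$, and $-5(v_1-i-\frac12)$ for integers $-P\le i<P$;
3. $n_1$ copies of each of the constants $\pm\frac12$;
4. $n_2$ copies of each of the constants $\frac12$ and $-4$.

Its size $G$ is odd, and a majority consists of $(G+1)/2=3N+3K+2n_1+n_2$ members. Write
$$I=[m-s,m+s],\qquad s=1-\tau m+\zeta.$$

**LEMMA A.3.** (a) *Let $(v,m)$ be arbitrary and $s\le2$, and suppose that $I$ contains a majority of $\mathcal G(v)$. Then $I$ contains both members of at least $K$ pairs, and $\zeta\ge0$. If $\zeta\le\zeta_0$, there is exactly one such pair $(j,k)$ for each $j$, and it satisfies $|L_j(y)-k|\le\zeta/(4d\Lambda\zeta_0)$.*

(b) *Let $y$ be an integer point with $\|y\|_\infty\le P$ such that every $(j,L_j(y))$ is selected. Then $|m|\le1/40$, and $m$ is the median of $\mathcal G(v)$, attained only by $5(v_1-y_1)$. For $\zeta=0$, the $K$ pairs $(j,L_j(y))$ lie at the endpoints of $I$. One member of every other pair, and the constants $\pm\frac12$, lie in its interior. Thus $I$ contains a majority.*

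**PROOF.** (a) An interval of length at most $4$ contains at most two values of type 2, and at most $2n_1+n_2$ of types 3 and 4. The number of type 1 is a multiple of three, so it is at least $3(N+K)$. This gives $K$ complete pairs.

The inequalities $\ell_{jk}^+\le m+s$ and $\ell_{jk}^-\ge m-s$ read
$$-\frac{\zeta}{1-\tau}\le\frac{L_j(y)-k}{\kappa_j}\le\frac{\zeta}{1+\tau}.\tag{A.1}$$
They give $\zeta\ge0$ and the stated bound. For $\zeta\le\zeta_0$ the bound is below $1/2$, so each $j$ contributes at most one pair.

(b) We have $|m-\ell_{jk}(v)|\le4\epsilon d\Lambda P=1/10$. Hence $|\ell_{jk}(v)|\le1/8$, $\ell_{jk}^+\ge7/8$ and $\ell_{jk}^-\le-3/4$. Types 1, 3 and 4 are therefore balanced about $m$. In type 2, one value equals $m$, while $2P$ are larger and $2P$ are smaller.

A pair with $\ell_{jk}(v)=m$ lies at the endpoints of $I$. If $\ell_{jk}(v)<m$, its upper member is interior. If $\ell_{jk}(v)>m$, its lower member is interior. □

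Let $\phi_i=(c/P)(i,i^2,\dots,i^{d-1})$ for $0\le i\le100d$. Choose the rational constant $c>0$ so that $|\phi_i'v|\le1/16$ whenever $\|v\|_\infty\le P+2$.

**LEMMA A.4.** *Let $\mathcal G$ be any list of odd size $G\le M$. Add $M$ copies of each of the points $\pm(\phi_i,4)$ and $\pm(4\phi_i,\frac12)$, $0\le i<4d$, to obtain a sample of size $n=G+16dM$.*

(a) *Always $|\mathrm{Med}(u'X^n)|\le|u_d|/2$. If $u\ne0$ and $u_d=0$, the MAD is positive.*

(b) *If $u=(v,1)$ has median $m$ and MAD $s\le2$, then $I$ contains a majority of $\mathcal G(v)$.*

(c) *If $\|v\|_\infty\le P+2$ and $|\mathrm{Med}\,\mathcal G(v)|<1/4$, then the sample median along $(v,1)$ is $\mathrm{Med}\,\mathcal G(v)$. An interval containing $[-\frac34,\frac34]$ and a majority of $\mathcal G(v)$ then contains $h$ projections.*

**PROOF.** Here $h=8dM+(G+1)/2$.

(a) The added points are symmetric and include $\pm e_d/2$. So at most $(8d-1)M+G<h$ projections exceed $|u_d|/2$, and likewise on the negative side. If $u=(v,0)$, then $\phi_i'v=0$ for at most $d-1$ indices. Fewer than $h$ projections then vanish.

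(b) We have $I\subset[-\frac52,\frac52]$. The numbers $|\phi_i'v+4|$ and $|4\phi_i'v+\frac12|$ cannot both be at most $\frac52$. So $I$ contains at most $8dM$ added points.

(c) The added points project symmetrically, with absolute values at least $1/4$. Half of them have absolute value at most $3/4$. □

Now let $t=(1-\alpha)/\alpha>1$ and $\tau=1/t$. Apply Lemma A.4 to the list of Lemma A.3. Along $(v,1)$, either $s>2$ or $s\ge1-\tau m\ge1/2$. Together with Lemma A.4(a), this gives (C). For an affine function $f$, the point $x=te_d+tf$ satisfies
$$u'x-m-ts=t\bigl(f(v)-\zeta\bigr),\qquad u=(v,1).\tag{A.2}$$

**PROOF OF THEOREM 2.2.** Take $K=\Lambda=d$ and
$$L_d=y_d,\qquad L_j=y_j+y_d\quad(1<j<d),\qquad L_1=y_1-L_2-\dots-L_d.$$
Select all $(j,k)$ with $|k|\le P/d$. Given large odd $n$, put $M=\lceil n/(16d+1)\rceil$ and $G=n-16dM\le M$. We can take $P\ge cn$ and choose $n_2$ so that the list has size $G$.

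The forms are unimodular, so $\mathcal Y=\{y\in\mathbb Z^d:|L_j(y)|\le P/d\text{ for all }j\}$ has at least $c_dn^d$ points. They satisfy $\|y\|_\infty\le P$, and $y\mapsto v(y)$ is injective on $\mathcal Y$ because $|m|\le1/40$. Let $8\xi$ be the least squared distance between two points of $v(\mathcal Y)$.

*Perturbation.* In each pair, one member is responsible for the upper bound on $L_j(y)-k$ in (A.1). If it is the upper member, add $\beta c_{jk}(v)$ to it. If it is the lower member, subtract $\beta c_{jk}(v)$. Then (A.1) becomes
$$-\bar\omega_j\zeta\le L_j(y)-k\le\omega_j\bigl(\zeta-\beta c_{jk}(v)\bigr),\tag{A.3}$$
with positive constants $\omega_j,\bar\omega_j$. Write $\omega=\sum_j\omega_j$ and $v(y)=\sum_jL_j(y)\psi_j$, where $\psi_j\in\mathbb R^{d-1}$. Choose
$$c_{jk}(v)=C+(\omega/\omega_j)\,k\,\psi_j'v.$$
For $y^*\in\mathcal Y$, $k_j=L_j(y^*)$ and $v^*=v(y^*)$, this gives
$$\sum_j\omega_jc_{jk_j}(v)=\omega\,(C+v'v^*).\tag{A.4}$$
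For $z\in v(\mathcal Y)$ define an affine function and a point by
$$f_z(v)=C+\xi+\|v\|^2-\|v-z\|^2,\qquad x_z=te_d+t\beta f_z.$$
We take $C$ large and then $\beta>0$ small.

*Each $x_z$ has $O_n(x_z)>t$.* Let $z=v(y^*)$, and define $y$ by
$$L_j(y)=k_j+\beta\omega_j\bigl(C+\|z\|^2-c_{jk_j}(z)\bigr).$$
The increments do not depend on $C$, and they sum to zero by (A.4). Since $\sum_jL_j(y)=y_1$, we have $y_1=y_1^*$, that is, $m=5(v_1-y_1^*)$. For small $\beta$ this is the sample median, by Lemmas A.3(b) and A.4(c) and continuity.

Put $\zeta=\beta(C+\|z\|^2+\xi/2)$. For the pairs $(j,k_j)$, the left inequality in (A.3) holds when $C$ is large. The right inequality holds for small $\beta$ because $v\to z$. The interior members in Lemma A.3(b) remain in $I$. So the MAD is at most $s$. Finally $\beta f_z(v)>\zeta$ for small $\beta$, and (A.2) proves the claim.

*The midpoint $x$ of two distinct points $x_z$ has $O_n(x)<t$.* Write $x=te_d+t\beta f$. The choice of $\xi$ gives $f(v)\le C+\|v\|^2-\xi$ for all $v$.

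Suppose that $g_n(x,u_\beta)\ge t$ along a sequence $\beta\to0$, with unit vectors $u_\beta\to u$. By (C), $g_n(te_d,u)\ge t$ for the unperturbed sample. Lemma A.4(a) gives $u_d\ne0$, so we may rescale to $u=(v^*,1)$ and $u_\beta=(v,1)$. At the limit, (A.2) gives $\zeta\le0$, and thus $s\le3/2$. By Lemmas A.4(b) and A.3(a), $v^*$ and the limiting median correspond to some $y^*\in\mathcal Y$.

The count in Lemma A.3(a) is unaffected by the perturbation. So for small $\beta$ the interval $I$ along $u_\beta$ contains $d$ complete pairs. By continuity these are the pairs $(j,k_j)$, and the median is $5(v_1-y_1^*)$. Hence $\sum_j(L_j(y)-k_j)=0$. Sum (A.3) and use (A.4) and (A.2) to obtain
$$\beta(C+v'v^*)\le\zeta\le\beta f(v)\le\beta(C+\|v\|^2-\xi).$$
This is impossible as $v\to v^*$.

Thus $PD_n^\alpha$ is a polytope with nonempty interior, and each $x_z$ violates one of its facet inequalities. No two violate the same one, since their midpoint would then violate it too. There are therefore at least $|\mathcal Y|$ facets. The finitely many strict inequalities just proved persist under small changes of the sample. □

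### Encoding a formula

Coding truth assignments by residues modulo primes is an idea of Stockmeyer and Meyer (1973). We need a version with $D$ unknowns. Fix integers $D\ge1$ and $p\ge q$. For a $q$-CNF formula $\Phi$ in $V$ variables, put
$$B=2^{\lceil V/(Dp)\rceil+1},\qquad P=B^p,\qquad\Lambda=B^q,\qquad\gamma=1/(4D\Lambda).$$

**LEMMA A.5.** *For large $V$, one can compute in time $\Lambda V^{O(1)}$ a bounded number $K$ of integer forms $L_j$ on $\mathbb R^D$ and sets $S_j=R_j+q_j\mathbb Z$. Here $q_j\le\Lambda$, $R_j\subset\{0,\dots,q_j-1\}$, the coefficients lie in $[0,\Lambda]$, and each last coefficient is positive. They have the following properties.*

(a) *If $\Phi$ is satisfiable, some integer $y\in[0,P]^D$ has $L_j(y)\in S_j$ for all $j$.*

(b) *If some $y\in\mathbb R^D$ has $L_j(y)$ within $\gamma$ of $S_j$ for all $j$, then $\Phi$ is satisfiable.*

**PROOF.** Split the variables into blocks $(r,l)$, $r\le D$, $l\le p$, of size at most $\log_2B-1$. Give the blocks distinct primes $\pi_{rl}\in[B/2,B]$. An integer point $y$ assigns to block $(r,l)$ the lowest bits of $y_r\bmod\pi_{rl}$. By the Chinese remainder theorem, every assignment arises from some $y\in[0,P]^D$.

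Create one form $L_j$ for each set of $q$ blocks, and let $q_j$ be the product of their primes. Choose the coefficient of $y_r$ in $[1,q_j]$ to be $1$ modulo those primes whose first index is $r$, and $0$ modulo the others. Then $L_j(y)\bmod q_j$ determines the assignment on these blocks. Let $R_j$ consist of the residues that satisfy all clauses contained in them. Every clause is tested by some form. Finally, add the forms $y_D$ and $y_r+y_D$, $r<D$, with $S_j=\mathbb Z$. Part (a) follows.

In (b), the added forms put each coordinate of $y$ within $2\gamma$ of that of an integer point $y^*$. Then $L_j(y^*)$ is within $\gamma+2\gamma D\Lambda<1$ of $S_j$, and so belongs to it. □

### Moving the median

From now on $\delta=n^{-C}$, with $C$ a sufficiently large integer. We write $\tilde O(\delta)$ for a quantity bounded in absolute value by $n^c\delta$, where $c$ does not depend on $C$.

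Let $\mathcal G$ have odd size $G$. Take $M\ge G+d$ and $n=4dM+G$, so that $h=2dM+(G+1)/2$. Assume that $\mathcal G$, $P$ and the positive parameters $\rho$ and $s$ below have $O(\log n)$ bits per number. Consider the simplex with vertices
$$z_0=e_d,\qquad z_r=e_r/(8P+8)\quad(0<r<d),\qquad z_d=0,$$
and barycentric coordinates $\lambda_0,\dots,\lambda_d$. Thus $\lambda_0(x)=x_d$.

For $\theta\in\{0,1\}$, define $z_{i\theta}$ by $\lambda_j=-\theta\rho\delta$ for $j\notin\{0,i\}$, and by $\lambda_0=-\delta/2$ if $i\neq0$. The sample consists of:

- $M$ copies of every $z_{i\theta}$, and $(G+1)/2$ further copies of $z_{00}=z_0$;
- the point $(a,\delta a_0)$ for each function $a'v+a_0$ in $\mathcal G$;
- $2(d-1)M-(G+1)/2$ *fillers*, in general position in the interior of the simplex.

Take the fillers on a scaled moment curve, independently of $\delta$, with $O(\log n)$ bits.

**LEMMA A.6.** *Suppose that no interval of half-length less than $s$ contains a majority of $\mathcal G(v)$, for any $v$. Then* (C) *holds, and:*

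(a) *for $x$ in the simplex, $\delta/PD_n(x)\le\max\{\lambda_0(x)/s,\ \lambda_1(x)/\rho,\dots,\lambda_d(x)/\rho\}+\tilde O(\delta)$;*

(b) *for all $x$ and $j\ge1$, $|\lambda_j(x)|\le\rho\delta/PD_n(x)$;*

(c) *if some $v$ with $\|v\|_\infty\le P+1$ has $|\mathrm{Med}\,\mathcal G(v)|\le1/8$ and $\mathrm{MAD}\,\mathcal G(v)\le1$, then $|\lambda_0(x)|\le(1+\tilde O(\delta))\,\delta/PD_n(x)$ for all $x$.*

**PROOF.** (a) Represent a direction by an affine function $w$ whose sample median is $0$ and whose range on the simplex has length $1$. More than half of the sample is within $\tilde O(\delta)$ of the simplex, so $|w|\le1+\tilde O(\delta)$ there. The maximum in (a) is at least $1/(s+d\rho)$. It therefore suffices to treat $w$ with MAD less than $\delta(s+d\rho)$.

Choose $h$ observations with $|w|\le\mathrm{MAD}$. Call the position of an observation at $\delta=0$ its *base point*. At the chosen base points, $w=\tilde O(\delta)$. They lie in a hyperplane, since otherwise Cramer's rule would give $w=\tilde O(\delta)$ on the whole simplex.

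A hyperplane through fewer than $d$ vertices contains at most $2(d-1)M+(G+1)/2+G+d<h$ base points. So the hyperplane is $\lambda_j=0$ for some $j$. It contains at most $h+G$ base points, and $G<M$. Hence every $z_{i\theta}$ with $i\ne j$ is among the chosen observations. After a change of sign,
$$w=\lambda_j+\tilde O(\delta)\quad\text{on the simplex.}$$

If $j=0$, the chosen observations include a majority of $\mathcal G$. On these, $w$ equals a constant plus $\delta(w(z_0)-w(z_d))(a'v+a_0)$, for some $v$. Thus $\mathrm{MAD}\ge s\delta(1+\tilde O(\delta))$.

If $j\ge1$, the fillers and the points $z_{j\theta}$ have larger values than $z_{00}$. So at most $h+G-M<h$ observations have smaller values than $z_{00}$, and $w(z_{00})\le0$. Also $w(z_{00})-w(z_{01})=\rho\delta(1+\tilde O(\delta))$. As $z_{01}$ was chosen, $\mathrm{MAD}\ge\rho\delta(1+\tilde O(\delta))$. This proves (a) and (C).

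(b) The function $\lambda_j$ takes at least $h$ sample values in $[-\rho\delta,0]$. Its absolute median and its MAD are therefore at most $\rho\delta$.

(c) Take $u=(\delta v,1)$. The $2dM$ observations $z_{i\theta}$, $i\ge1$, project into $[-3\delta/4,-\delta/4]$. The other $2dM$ observations outside $\mathcal G$ project above $\delta$. So the median is $\delta\,\mathrm{Med}\,\mathcal G(v)$ and the MAD is at most $\delta$. Hence $|u'x|\le\delta/PD_n(x)$. Finally, $|u'x-\lambda_0(x)|\le\delta\sum_{j\ge1}|\lambda_j(x)|$, and (b) applies. □

**PROOF OF THEOREM 3.2.** For each part we turn $\Phi$ into a sample with $O(\log n)$ bits, in time $nV^{O(1)}$. The answer to the task will decide $\Phi$, and we will have
$$n^E=O\bigl(2^{V(1+3q/p)}\bigr).\tag{A.5}$$
This suffices. Indeed $E\ge2$, and we may assume $\varepsilon<1$. For $p$ large in terms of $q$, an $O^*(n^{E-\varepsilon})$ algorithm would decide $\Phi$ in time $O(2^{(1-\varepsilon/(2E))V})$. The saving does not depend on $q$, contrary to SETH.

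All the samples satisfy (C), and all the gaps below are at least $n^{-O(1)}$. Lemma A.1(b) therefore puts the samples in general position without changing the decision. To check (A.5), use $P^D=O(2^V)$ and $\Lambda=P^{q/p}$.

*Part* (i). Apply Lemma A.5 with $D=d$, and select all $(j,k)$ with $k\in S_j\cap[0,d\Lambda P]$. Use Lemmas A.3 and A.4 with $\tau=1/t$, $n_2=0$ and $M=G$. Then $n=O(\Lambda P)$. Put $x=t(1+\zeta_0/2)e_d$.

If $\Phi$ is satisfiable, some direction has $\zeta=0$ and $s\le2$. By (A.2), $O_n(x)\ge t(1+\zeta_0/4)$.

If it is not, every $(v,1)$ with $s\le2$ has $\zeta>\zeta_0$, so that $g_n\le t(1-\zeta_0/4)$. If $s>2$, then $g_n\le(x_d+\frac12)/2$, which obeys the same bound. If $u_d=0$, then $g_n=0$. Thus $O_n(x)\le t(1-\zeta_0/4)$.

*Parts* (ii) *and* (iii). Suppose that a list has the following three properties:

- it always satisfies the hypothesis of Lemma A.6 with $s=s_0$;
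- it satisfies that hypothesis with $s=s_1$ if $\Phi$ is unsatisfiable;
- it satisfies the condition in Lemma A.6(c) if $\Phi$ is satisfiable.

Up to $\tilde O(\delta)$, the quantity $\delta/PD_n(z_0)$ is then at least $1$ in the satisfiable case and at most $1/s_1$ otherwise. So the depth problem decides $\Phi$ when $s_1-A^2\ge1/n$.

For the median, apply Lemma A.6(a) at the point with barycentric coordinates proportional to $(s,\rho,\dots,\rho)$. It gives $\delta/\alpha^*\le1/(s+d\rho)+\tilde O(\delta)$. Let $PD_n(x)\ge\alpha^*/A$. By parts (c) and (b) of that lemma, up to $\tilde O(\delta)$,
$$x_d\le\frac A{s_0+d\rho}\ \ \text{if $\Phi$ is satisfiable},\qquad x_d\ge1-\frac{Ad\rho}{s_1+d\rho}\ \ \text{otherwise.}\tag{A.6}$$

For (ii), take the list from part (i), now with $\tau=0$. By Lemmas A.3 and A.5 it has the three properties with $s_0=1$ and $s_1=1+\zeta_0$. Take $\rho=1$, and choose $M$ so that $n\ge8d/\zeta_0$ and $n=O(\Lambda^3P)$. With $A=1+1/n$ we have $s_1-A^2\ge1/n$. The gap in (A.6) is
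$$1-A+\frac{Ad\zeta_0}{(d+1)(d+1+\zeta_0)}\ge\frac{\zeta_0}{3d}-\frac1n>\frac1n.$$

For (iii), apply Lemma A.5 with $D=d-1$. Put $A=\lceil n^c\rceil$, $\rho=4A$, $s_1=16dA^2$ and $H=2s_1/\gamma$. The list consists of the $N$ functions
$$H(L_j(v)-k),\qquad k\in S_j\cap[0,D\Lambda P],$$
together with $N-2K>0$ copies of $-1/8$ and one copy of $1/8$. Its size does not depend on $A$, and we can take $n=O(\Lambda P)$.

An interval of half-length less than $s_1$ contains at most one nonconstant function for each $j$. To contain a majority, that is, $N+1-K$ values, it must contain all the constants and one function for every $j$. Its half-length is then at least $s_0=1/8$, and $\Phi$ is satisfiable by Lemma A.5(b). Conversely, at the point $v=y$ of Lemma A.5(a), a majority lies in $[-1/8,1/8]$. The three properties follow. The bounds in (A.6) are at most $1/4$ and at least $3/4$, respectively.

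*Part* (iv). We produce the values $L_j(v)-k$ as differences of two much shorter lists. Apply Lemma A.5 with $D=d-1$. We may assume $0\notin S_j$ for some $j$, since otherwise $\Phi$ is satisfiable. Let $s_1$ be a sufficiently large fixed power of $n$, and put $H=s_1/\gamma$ and $T=\lceil\sqrt{D\Lambda P+1}\,\rceil$.

For each $j$ and $r\in R_j$, form a *group* consisting of the functions
$$H(L_j(v)-r-q_ji)\quad\text{and}\quad Hq_jTl,\qquad0\le i,l<T.$$
The difference of two functions of different kinds is $H(L_j(v)-k)$, with $k=r+q_j(i+Tl)$. Each $k\in S_j$ arises at most once, and every $k\in S_j\cap[0,D\Lambda P]$ does arise. Number the groups $\nu=1,2,\dots$. Represent $a'v+a_0$ in group $\nu$ by the observation $(a,\delta a_0-\nu)$.

Choose a large odd $n=O(\Lambda T)$ so that the groups hold at most $n/200$ points. Then $n^2=O(\Lambda^3P)$, which gives (A.5). Reserve $\lfloor n/100\rfloor$ observations, including the groups. The others form a *frame*. Spread $F$ of them evenly over the sites $(\phi_i,0)$, and the rest evenly over $(\phi_i,i^d)$, $1\le i\le100d$.

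Call the last coordinate the height. The number of frame pairs of equal height changes by at most $n$ when $F$ increases by one. It starts below $\binom h2-K$ and ends above it. Choose $F$ so that it falls short of $\binom h2-K$ by an amount between $0$ and $n$. Make up this amount greedily with clusters of coincident reserved points, using $O(\sqrt n)$ points in all. Put these clusters, and each remaining reserved point, on the last axis at distinct unused integer heights. Outside the groups, exactly $\binom h2-K$ pairs now have equal height.

If $u$ is not parallel to $e_d$, a hyperplane normal to $u$ contains fewer than $2d$ frame sites. So at most $n^2/100+dn$ frame pairs have equal projections. At most $n^2/100$ pairs involve a reserved point, whereas $\binom h2=(n^2-1)/8$. Consequently, among any $\binom h2$ pairs, the differences of the frame pairs span a space containing $e_d^\perp$. Cramer's rule yields
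$$\|(u_1,\dots,u_{d-1})\|\le n^{c}\,Q(u'X^n).\tag{A.7}$$
Along $e_d$, fewer than $K$ pairs within groups coincide, because $0\notin S_j$ for some $j$. So (C) holds.

Suppose that a unit vector has $Q\le s_1\delta/2$. By (A.7) it can be rescaled to $(\delta v,1)$, with $\|v\|\le n^c$ and $Q\le s_1\delta$. Each projection is then within $\tilde O(\delta)$ of the integer height that its observation has at $\delta=0$. Hence at least $K$ pairs within groups are at distance at most $s_1\delta$. Each consists of functions of different kinds and gives $|L_j(v)-k|\le\gamma$. There is at most one such pair for each $j$, so $\Phi$ is satisfiable.

Take $x=((100d)^d+1)e_d$. The frame is a majority and is bounded by a constant. If $\Phi$ is unsatisfiable, the preceding paragraph therefore gives $O_n(x)\le c/(s_1\delta)$.

If $\Phi$ is satisfiable, take $u=(\delta y,1)$, with $y$ from Lemma A.5(a). The equal-height pairs outside the groups are within $\delta/8$, and $K$ pairs within groups coincide. Thus $Q\le\delta/8$, while $u'x-\mathrm{Med}(u'X^n)\ge1/2$. So $O_n(x)\ge1/\delta$. The depths in the two cases differ by a factor of order at least $s_1$, which exceeds the square of the approximation factor. □

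**PROOF OF REMARK 3.1.** (i) The replacement changes $\delta/PD_n$ by $\tilde O(\delta)$, uniformly in $x$. This does not affect the proof of Theorem 3.2(ii). For PWM, at least half of the weights equal $1$, and each weight is at most a constant times the univariate depth of its observation. Each weighted deviation from Med is therefore $O(\mathrm{MAD})$, and so is $|\mathrm{PWM}-\mathrm{Med}|$.

(ii) The new depth function is within a factor $n^{O(1)}$ of $PD_n$.

(iii) Before applying Lemma A.1(b), repeat every observation a fixed number of times, at least $k+1$ and of either parity. The order statistics that define Med and $\mathrm{MAD}_k$ for the repeated sample equal the original Med and MAD. The perturbation bounds hold for these statistics as well. □
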